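\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Optimal frame bounds for determinantal point processes\\ on the sphere and an isoperimetric inequality}
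\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close to a tight frame a sample of a \textit{determinantal point process} (DPP) on $\bS^d$ can be, when the kernel is Hermitian, the number $n$ of points is fixed and the intensity is uniform.
For all $d\ge2$, all $n\ge d+1$ and all failure probabilities below an absolute constant, we find the optimal error in the frame bounds up to an absolute factor. One jittered sampling process attains it at all these confidence levels.
If $d\to\infty$ and $n^{1/d}=o(\sqrt d)$, the smallest worst-case frame potential is $n^2/(d+1)+(1+o(1))n^{2-4/d}$.
This follows from an extension of L\'evy's isoperimetric inequality from subsets of a hemisphere to families of linear subspaces.
\end{abstract}

\section{Introduction}
\label{sect:intro}

Throughout, $d\ge2$, $\bS^d$ is the unit sphere of $\R^{d+1}$ and $\sigma$ is its normalized surface measure.
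The letters $c,C$ denote positive absolute constants, which may change from line to line. In particular, they never depend on $d$.

With points $x_1,\dots,x_n\in\bS^d$ we associate
\[
Z_n=\frac1n\sum_{i=1}^n x_ix_i^T-\frac1{d+1}\cI_{d+1},
\qquad \eps_n=(d+1)\|Z_n\|_{\op}.
\]
Thus $\eps_n$ is the smallest number for which the frame inequalities
\[
(1-\eps_n)\frac n{d+1}\le\sum_{i=1}^n\ip{x_i}{u}^2\le(1+\eps_n)\frac n{d+1},\qquad u\in\bS^d,
\]
hold. It vanishes exactly for the \textit{finite unit norm tight frames} (FUNTFs).
The frame potential of Benedetto and Fickus~\cite{BF03} is determined by the Frobenius norm of the same matrix:
\begin{equation}
\label{eq:FP}
\FP(\{x_i\}_{i=1}^n)=\sum_{i,j=1}^n\ip{x_i}{x_j}^2=\frac{n^2}{d+1}+n^2\|Z_n\|_{\cF}^2 .
\end{equation}

For independent uniform points, $\bE\|Z_n\|_\cF^2$ has order $n^{-1}$; see Ehler~\cite{E12}.
Hirao~\cite{H21} showed that three \textit{determinantal point processes} (DPPs) do better. For fixed $d$, he obtained $O(n^{-2})$ for the spherical ensemble on $\bS^2$, $O(n^{-1-1/d})$ for the harmonic ensemble and $O(n^{-1-2/d})$ for jittered sampling. He proposed using DPPs as approximate tight frames.
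Such a use requires frame bounds that hold with high probability, or with probability one, and the dimension may be large.

The aim of this paper is to find the best guarantee of this kind over all kernels.
Let $\cD_{n,d}$ be the class of $n$-point DPPs on $\bS^d$ with Hermitian kernel and uniform intensity; see Definition~\ref{def:dpp}. No symmetry or regularity is assumed, and the class contains Hirao's three processes.
For comparison, independent uniform points satisfy $\eps_n\le C(s+s^2)$ with probability at least $1-\delta$, where $s=\sqrt{(d+\log(1/\delta))/n}$ (e.g., Vershynin~\cite[Theorem 4.6.1]{V18}).
Theorem~\ref{thm:main1} shows that the best DPP replaces $s$ by $n^{-1/d}\min\{s,\sqrt d\}$.

\begin{thm}
\label{thm:main1}
There are absolute constants $c,C,\delta_0>0$ with the following property. Let $d\ge2$, $n\ge d+1$, $0<\delta\le\delta_0$ and
\[
\tau=n^{-1/d}\min\left\{\sqrt{\frac{d+\log(1/\delta)}{n}},\ \sqrt d\right\}.
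\]
\begin{itemize}
\item[(i)] Every process in $\cD_{n,d}$ satisfies
$\bP\big(\eps_n\ge c(\tau+\tau^2)\big)\ge\delta$.
\item[(ii)] There is a jittered sampling process in the sense of Definition~\ref{def:jit}, depending only on $n$ and $d$, which satisfies
$\bP\big(\eps_n> C(\tau+\tau^2)\big)\le\delta$.
\end{itemize}
\end{thm}

In particular, for $0<\eps<1$, the least $n$ for which some process in $\cD_{n,d}$ has $\eps_n\le\eps$ almost surely lies between $(c\sqrt d/\eps)^d$ and $(C\sqrt d/\eps)^d$.

Almost sure guarantees are limited by a more precise inequality.
Let $B(u,\alpha)$ be the open cap with center $u$ and geodesic radius $\alpha$. Let $v(\alpha)$ be its measure, so that $v(\alpha)=1$ for $\alpha\ge\pi$.
For a Borel set $A$, put
\[
M(A)=\esssup\#\{i\mid x_i\in A\}.
\]
This is the largest number of points that the process places in $A$ with positive probability.

\begin{thm}
\label{thm:main2}
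Let $d\ge2$ and $n\ge1$, and define $\vartheta$ by $v(\vartheta)=1/(2n)$. Every process in $\cD_{n,d}$ satisfies
\[
\int_{\bS^d}M(B(u,\alpha))\,d\sigma(u)\ge n\,v(\alpha+\vartheta),\qquad 0<\alpha\le\pi .
\]
\end{thm}

For jittered sampling, this follows by applying L\'evy's isoperimetric inequality to each cell, even with $1/n$ in place of $1/(2n)$. A general DPP has no cells, and $M$ is the rank function of a configuration of vectors. The loss of the factor $2$ is negligible in high dimensions, which gives the exact constant in part~(ii) of the next theorem.

\begin{thm}
\label{thm:main3}
Let $d\ge2$ and $n\ge d+1$. Let $W^{\det}_{n,d}$ and $W^{\mathrm{jit}}_{n,d}$ be the infima of
\[
\esssup\FP(\{x_i\}_{i=1}^n)-\frac{n^2}{d+1}
\]
over $\cD_{n,d}$ and over all $n$-point jittered sampling processes, respectively.
\begin{itemize}
\item[(i)] We have
\[
c\left(n^{2-4/d}+\frac{n^{2-2/d}}d\right)\le W^{\det}_{n,d}\le W^{\mathrm{jit}}_{n,d}\le C\left(n^{2-4/d}+\frac{n^{2-2/d}}d\right).
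\]
\item[(ii)] If $d\to\infty$ and $n^{1/d}=o(\sqrt d)$, then both $W^{\det}_{n,d}$ and $W^{\mathrm{jit}}_{n,d}$ equal $(1+o(1))\,n^{2-4/d}$.
\end{itemize}
\end{thm}

For example, if $\log n=o(d)$, then every process in $\cD_{n,d}$ has frame potential $(1-o(1))n^2$ with positive probability. This is asymptotically the value for $n$ copies of a single vector.

\begin{rem}
\label{rem:1}
\begin{enumerate}
\item[(i)]
The closest earlier results known to us, apart from~\cite{H21}, are upper bounds on tails. These include the concentration inequalities of Breuer and Duits~\cite{BD14}, Pemantle and Peres~\cite{PP14} and Kyng and Song~\cite{KS18}, and the recent discrepancy bounds of Beltr\'an et al.~\cite{BEGLM26}. For concentration of other random frames, see Ballas et al.~\cite{BKN26}.
An optimality theorem for the expected Riesz $2$-energy, within the class of isotropic kernels, is due to Beltr\'an, Marzo and Ortega-Cerd\`a~\cite{BMO16}.

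\item[(ii)]
The lower bounds fail without uniform intensity, since one can sample from tiny disjoint caps around the vectors of a FUNTF. They also fail without the determinantal structure, since one can rotate a FUNTF at random. We make no claim about non-Hermitian kernels, and we do not determine the exact constant in Theorem~\ref{thm:main3} when $n^{1/d}$ is of order $\sqrt d$ or larger.

\item[(iii)]
Let $n\ge2$ and take $\alpha=\pi-2\vartheta$ in Theorem~\ref{thm:main2}. Then $n-M(B(u,\alpha))$ has average at most $1/2$, and $\alpha\le2\arccos(n^{-1/d})$ by~(\ref{eq:cap}) below. Hence some cap of radius $2\arccos(n^{-1/d})$ contains the whole sample with positive probability.
Hirao's definition of jittered sampling requires cells of diameter less than $\sqrt2$, which prevents the sample from lying in a hemisphere. No process in $\cD_{n,d}$ has this property when $n\le2^{d/2}$.
\end{enumerate}
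\end{rem}

\section{Projection DPPs on the Sphere}
\label{sect:dpp}

Our reference for DPPs is Hough et al.~\cite[Chapter 4]{HKPV09}.
A DPP with a Hermitian trace class kernel on $L^2(\sigma)$ has exactly $n$ points if and only if the kernel defines an orthogonal projection of rank $n$. These kernels have the form $\cK(x,y)=\psi(y)^*\psi(x)$, where $\psi:\bS^d\to\bC^n$ is a Borel map with $\int\psi\psi^*\,d\sigma=\cI_n$.

\begin{defn}
\label{def:dpp}
The projection DPP associated with $\psi$ is the random configuration $\{x_i\}_{i=1}^n$ with joint density
$|\det(\psi(x_1),\dots,\psi(x_n))|^2/n!$
with respect to $\sigma^{\otimes n}$. It belongs to $\cD_{n,d}$ if $\cK(x,x)=\|\psi(x)\|^2=n$ for all $x$.
\end{defn}

For a process in $\cD_{n,d}$, Hadamard's inequality bounds the joint density by $n^n/n!\le e^n$.

First, we collect some facts which hold for every projection DPP, whatever its intensity.
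Put $\rho(x)=\cK(x,x)/n$ and $\kappa(x,y)=|\cK(x,y)|^2/n$. Then $\kappa$ is a probability density on $\bS^d\times\bS^d$, both of its marginals are $\rho$, and
\begin{equation}
\label{eq:kappa}
\kappa(x,y)\le n\rho(x)\rho(y).
\end{equation}
For bounded real functions $f$ and $g$,
\begin{equation}
\label{eq:cov}
\Cov\Big(\sum_i f(x_i),\sum_i g(x_i)\Big)=\frac n2\iint(f(x)-f(y))(g(x)-g(y))\,\kappa(x,y)\,d\sigma(x)d\sigma(y).
\end{equation}
If we multiply the joint density by $\exp(\sum_if(x_i))$ and normalize, we obtain another projection DPP. It is given by orthonormalizing the coordinates of $e^{f/2}\psi$.

\begin{lem}
\label{lem:moment}
For a projection DPP and a bounded real function $f$, let $Y=\sum_if(x_i)$.
\begin{itemize}
\item[(i)] $\bE(Y-\bE Y)^4\le C\big((\Var Y)^2+\|f\|_\infty^4\big)$.
\item[(ii)] If $\|f\|_\infty\le1$, then $\bP(Y\ge\bE Y-1)\ge c_0$ for an absolute constant $c_0\in(0,1)$.
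\end{itemize}
\end{lem}

\begin{proof}
Breuer and Duits~\cite[Theorem 3.1]{BD14} proved that every projection DPP satisfies
\[
\bP(|Y-\bE Y|\ge s)\le2\exp\big(-c\min\{s^2/\Var Y,\ s/\|f\|_\infty\}\big),\qquad s>0.
\]
Integration gives (i). If $\Var Y\le1/2$, then (ii) follows from Chebyshev's inequality. Otherwise $\xi=Y-\bE Y$ satisfies $\bE\xi^4\le C(\bE\xi^2)^2$, so $\bE|\xi|\ge c(\bE\xi^2)^{1/2}$ by H\"older's inequality. Since $\bE|\xi|=2\bE\xi_+\le2(\bE\xi^2)^{1/2}\bP(\xi>0)^{1/2}$, (ii) follows.
\end{proof}

For a Borel set $A$, let $E(A)\subset\bC^n$ be the range of $\int_A\psi\psi^*d\sigma$. It is the smallest subspace that contains $\psi(x)$ for almost every $x\in A$.
The number of points in $A$ has generating function $\det(\cI_n+(z-1)\int_A\psi\psi^*d\sigma)$. Taking the degree in $z$ gives
\begin{equation}
\label{eq:rank}
M(A)=\dim E(A).
\end{equation}

Next, we define jittered sampling. Unlike~\cite{H21}, we put no condition on the diameters of the cells.

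\begin{defn}
\label{def:jit}
Let $D_1,\dots,D_n$ be a partition of $\bS^d$ into Borel sets of measure $1/n$. The associated jittered sampling process consists of independent points $x_1,\dots,x_n$, where $x_m$ is uniform on $D_m$.
\end{defn}

This process belongs to $\cD_{n,d}$, with $\psi=\sqrt n\,(\mathbf 1_{D_1},\dots,\mathbf 1_{D_n})^T$.

Finally, we record two estimates for $\sigma$. Write $|\bS^d|$ for the area of $\bS^d$ and $\omega_d$ for the volume of the unit ball of $\R^d$. For $0<\varphi\le\pi/2$, projecting a cap onto its base gives
\[
\frac{v(\varphi)}{\sin^d\varphi}=\frac1{|\bS^d|}\int_{z\in\R^d,\ \|z\|<1}(1-\|z\|^2\sin^2\varphi)^{-1/2}\,dz.
\]
Hence $v(\varphi)/\sin^d\varphi$ is increasing on $(0,\pi/2]$, and
\begin{equation}
\label{eq:cap}
\frac1{\sqrt{2\pi(d+1)}}\le\frac{\omega_d}{|\bS^d|}\le\frac{v(\varphi)}{\sin^d\varphi}\le\frac12 .
\end{equation}
Also, for $u\in\bS^d$, the density of $\ip xu$ under $\sigma$ is at most $|\bS^{d-1}|/|\bS^d|\le\sqrt{d/(2\pi)}$. Therefore
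\begin{equation}
\label{eq:band}
\sigma\{x\mid|\ip xu-s_0|<s\}\le s\sqrt d,\qquad s_0\in\R,\ s>0 .
\end{equation}

\section{Proofs of Theorems~\ref{thm:main1}, \ref{thm:main2} and \ref{thm:main3}}
\label{sect:proofs}

We write $\theta=n^{-1/d}$. If $n\ge d+1$, then
\begin{equation}
\label{eq:ntheta}
n\theta^2\ge(d+1)^{1-2/d}\ge d/3 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main1}}

\noindent\textbf{Proof of Theorem~\ref{thm:main1}~(i).}
Fix a process in $\cD_{n,d}$, with law $\bP$ on $(\bS^d)^n$. For $\ell\in\{1,2\}$ and $u\in\bS^d$, put
\[
Y_u=\sum_{i=1}^n\ip{x_i}u\quad(\ell=1),\qquad
Y_u=\sum_{i=1}^n\ip{x_i}u^2-\frac n{d+1}\quad(\ell=2).
\]
In both cases $\bE Y_u=0$. For $t\ge0$, let $\bP_{t,u}$ be the projection DPP with density $e^{tY_u}/\bE e^{tY_u}$ with respect to $\bP$. Let $m_u(t)=\bE_{t,u}Y_u$, and let $H_u(t)$ be the relative entropy of $\bP_{t,u}$ with respect to $\bP$. Jensen's inequality gives
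\begin{equation}
\label{eq:entropy}
H_u(t)=t\,m_u(t)-\log\bE e^{tY_u}\le t\,m_u(t).
\end{equation}

Let $\nabla$ and $\Delta$ be the spherical gradient and Laplacian in $u$. The function $u\mapsto Y_u$ is a spherical harmonic of degree $\ell$, so $\Delta Y_u=-\lambda Y_u$ with $\lambda=\ell(\ell+d-1)\le3d$. Consequently,
\[
\Delta\log\bE e^{tY_u}=-\lambda t\,m_u(t)+t^2\Var_{t,u}(\nabla Y_u),
\]
where the variance of a vector is the trace of its covariance matrix. Integrating over the sphere, we obtain
\begin{equation}
\label{eq:laplace}
\lambda\int m_u(t)\,d\sigma(u)=t\int\Var_{t,u}(\nabla Y_u)\,d\sigma(u).
\end{equation}
The following lemma bounds the right-hand side from below as long as the entropy is at most $d$ per point.

\begin{lem}
\label{lem:var}
If $t\ge0$ and $H_u(t)\le nd$, then $\Var_{t,u}(\nabla Y_u)\ge c\,n\theta^2d^{1-\ell}$.
\end{lem}

\begin{proof}
Let $\rho$ and $\kappa$ be the densities associated with $\bP_{t,u}$. The relative entropy of $\bP_{t,u}$ with respect to $\sigma^{\otimes n}$ is at most $H_u(t)+n$, because $\bP$ has density at most $e^n$. It is at least the sum $n\int\rho\log\rho\,d\sigma$ of the relative entropies of the marginals. Thus
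\begin{equation}
\label{eq:rho}
\int\rho\log_+\rho\,d\sigma\le d+1+e^{-1}\le2d .
\end{equation}

Write $s=\ip xu$. Let $G$ be the set of points $x$ such that
\begin{itemize}
\item[(a)] $\rho(x)\le e^{16d}$;
\item[(b)] $s$ has distance at least $e^{-19d}$ from each of $0$ and $\pm1/\sqrt2$;
\item[(c)] $|s|\ge1/(16\sqrt d)$, a condition imposed only if $\ell=2$.
\end{itemize}
By~(\ref{eq:rho}), the set where (a) fails has $\rho$-mass at most $1/8$.
By~(\ref{eq:band}), the set where (a) holds and (b) fails has $\rho$-mass at most $3\sqrt d\,e^{-3d}\le1/16$.
If $\ell=2$, the set $A$ where (c) fails is a sublevel set of $s^2$. The derivative in $t$ of the expected number of points in $A$ is $\Cov_{t,u}(\sum_i\mathbf 1_A(x_i),Y_u)$, which is nonpositive by~(\ref{eq:cov}). Hence $\int_A\rho\,d\sigma\le\sigma(A)\le1/16$.
Altogether, $G$ has $\rho$-mass at least $3/4$, and so $G\times G$ has $\kappa$-mass at least $1/2$.

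We have $\nabla Y_u=\sum_iF(x_i)$, where $F:\bS^d\to u^\perp$ is given by $F(x)=\ell s^{\ell-1}(x-su)$. In polar coordinates $x=u\cos\varphi+\omega\sin\varphi$, with $\omega$ a unit vector of $u^\perp$, this reads $F(x)=\omega\sin\ell\varphi$. Therefore each nonzero value of $F$ has at most four preimages, and the Jacobian of $F$ is
\[
|s|\quad(\ell=1),\qquad 2^d\,|2s^2-1|\,|s|^{d-1}\quad(\ell=2).
\]
On $G$, the Jacobian is at least $(c\,d^{(1-\ell)/2})^d$. The area formula and~(\ref{eq:cap}) now give
\[
\sigma\{y\in G\mid\|F(y)-z\|\le r\}\le(C\,d^{(\ell-1)/2}r)^d,\qquad z\in u^\perp,\ r>0 .
\]
By~(\ref{eq:kappa}) and (a), the pairs $(x,y)\in G\times G$ with $\|F(x)-F(y)\|\le r$ have $\kappa$-mass at most $ne^{16d}(C\,d^{(\ell-1)/2}r)^d$. This is at most $1/4$ for $r=c\,\theta d^{(1-\ell)/2}$ with $c$ small enough. Then $\|F(x)-F(y)\|>r$ on a set of $\kappa$-mass at least $1/4$, and~(\ref{eq:cov}) yields $\Var_{t,u}(\nabla Y_u)\ge nr^2/8$.
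\end{proof}

\begin{lem}
\label{lem:tail}
There are absolute constants $c_1>0$ and $C_0\ge1$ such that the following holds. If $\ell\in\{1,2\}$ and $C_0d\le k\le nd$, then some $u\in\bS^d$ satisfies
\[
\bP\big(Y_u\ge c_1\theta\sqrt{nk}\,d^{-\ell/2}\big)\ge e^{-k}.
\]
\end{lem}

\begin{proof}
Suppose that $y\ge1$ and that $\bP(Y_u\ge y)<e^{-k}$ for every $u$. Put $t_0=c_0k/(8y)$. We claim that $m_u(t_0)<2y$ for every $u$.

Otherwise, since $m_u$ is continuous and $m_u(0)=0$, we have $m_u(t)=2y$ for some $t\le t_0$. Lemma~\ref{lem:moment}~(ii) then gives $\bP_{t,u}(Y_u\ge y)\ge c_0$. Relative entropy does not increase when we pass to the indicator of this event. Hence, if $C_0$ is large enough,
\[
H_u(t)\ge c_0k-\log2\ge c_0k/2.
\]
However, (\ref{eq:entropy}) gives $H_u(t)\le2yt_0=c_0k/4$. This proves the claim.

By the claim and~(\ref{eq:entropy}), $H_u(t_0)\le k\le nd$ for every $u$. We can therefore insert Lemma~\ref{lem:var} into~(\ref{eq:laplace}), and we obtain $6dy\ge c\,t_0n\theta^2d^{1-\ell}$. This means that
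\[
y\ge2c_1\theta\sqrt{nk}\,d^{-\ell/2}
\]
for an absolute constant $c_1>0$ that does not depend on $C_0$.
Now take $y=c_1\theta\sqrt{nk}\,d^{-\ell/2}$. By~(\ref{eq:ntheta}), $y^2\ge c_1^2C_0/3$, which is at least $1$ for large $C_0$. For this $y$ the supposition is therefore false.
\end{proof}

Now, we prove Theorem~\ref{thm:main1}~(i). Put $k=\min\{\log(1/\delta),nd\}$. Then $e^{-k}\ge\delta$ and $\tau^2\le\theta^2(d+k)/n$.

Assume first that $k\ge C_0d$, so that $\tau^2\le2\theta^2k/n$. For $\ell=2$, we have $\eps_n\ge(d+1)Y_u/n$. For $\ell=1$, the Cauchy--Schwarz inequality gives $\eps_n\ge(d+1)(Y_u/n)^2-1$. By Lemma~\ref{lem:tail}, each of the events $\{\eps_n\ge c\tau\}$ and $\{\eps_n\ge c\tau^2-1\}$ has probability at least $\delta$. The larger of the two thresholds is at least a positive absolute constant times $\tau+\tau^2$, as required.

Assume next that $k<C_0d$, so that $\tau+\tau^2\le C\theta\sqrt{d/n}$. Put $T=n^2\|Z_n\|_\cF^2$. For $\ell=2$, the vector $\nabla Y_u$ is the projection of $2nZ_nu$ onto $u^\perp$. We apply Lemma~\ref{lem:var} with $t=0$ and sum over $u$ in an orthonormal basis. This gives $\bE T\ge cn\theta^2$, and hence also $\bE T\ge cd$ by~(\ref{eq:ntheta}).

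To bound $\bE T^2$, let $\Gamma$ be a $(d+1)\times(d+1)$ matrix of independent standard Gaussians, independent of the process. For $f(x)=x^T\Gamma x$, the centered linear statistic is $\xi=n\operatorname{tr}(\Gamma Z_n)$. Given the points, $\xi$ is a centered Gaussian with variance $T$. Given $\Gamma$, its variance $Q(\Gamma)$ is a nonnegative quadratic form in $\Gamma$ with mean $\bE T$, so $\bE Q(\Gamma)^2\le3(\bE T)^2$. Lemma~\ref{lem:moment}~(i) and the standard bound $\bE\|\Gamma\|_{\op}^4\le Cd^2$ yield
\[
3\,\bE T^2=\bE\xi^4\le C\big((\bE T)^2+d^2\big)\le C(\bE T)^2 .
\]
By the Paley--Zygmund inequality, $T\ge\bE T/2$ with probability at least an absolute constant $\delta_0>0$. On this event,
$\eps_n\ge\sqrt{d+1}\,\|Z_n\|_\cF\ge c\,\theta\sqrt{d/n}$. \qed

\bigskip

\noindent\textbf{Proof of Theorem~\ref{thm:main1}~(ii).}
We first construct the partition. The greedy step is a spherical version of the decomposition used by Chevallier~\cite{C18}. Put $q=\max\{d,16\}$ and $w_m=n/m$.

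\begin{lem}
\label{lem:partition}
There are an absolute constant $c_2\in(0,1]$ and numbers $\gamma_d\le C$, with $\gamma_d\to1$ as $d\to\infty$, such that the following holds. For every $n$ there are a jittered sampling process and vectors $a_1,\dots,a_n\in\R^{d+1}$ such that, with $r_m=\gamma_d\,\theta\,w_m^{1/q}$,
\begin{equation}
\label{eq:cells}
\|x_m-a_m\|\le r_m,\qquad
\bE\exp\big(c_2d\,\ip{x_m-a_m}u^2/r_m^2\big)\le2w_m
\end{equation}
for all $m$ and all $u\in\bS^d$.
\end{lem}

\begin{proof}
Leopardi~\cite{L09} showed that, for every $n$, the sphere has an equal-area partition into $n$ cells of diameter at most $K_d\theta$, where $K_d$ depends only on $d$. For $d<16$ we use this partition, with $\gamma_d=K_d$ and any $a_m\in D_m$. Then~(\ref{eq:cells}) holds if $16c_2\le\log2$.

Let $d\ge16$ and $\gamma_d=(2\pi(d+1))^{1/(2d)}$. We choose $D_n,D_{n-1},\dots,D_2$ in this order. Before $D_m$ is chosen, the unused part of the sphere has measure $m/n$. A random cap of measure $1/m$ meets it in expected measure $1/n$. Hence some cap $B_m=B(p_m,\varphi_m)$ of measure $1/m$ contains an unused Borel set $D_m$ of measure $1/n$. Put $a_m=p_m\cos\varphi_m$. We have $\varphi_m\le\pi/2$, so~(\ref{eq:cap}) gives
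\[
\|x-a_m\|\le\sin\varphi_m\le r_m,\qquad x\in B_m .
\]
Let $D_1$ be the remaining set, and put $B_1=\bS^d$ and $a_1=0$. Note that $r_1\ge1$.

Let $y$ be uniform on $B_m$, where $m\ge2$. Write $y=zp_m+\sqrt{1-z^2}\,\omega$, where $\omega$ is uniform on the unit sphere of $p_m^\perp$. The monotonicity of $v(\varphi)/\sin^d\varphi$ gives
\[
\bP(z-\cos\varphi_m>s)\le\left(1-\frac{s^2}{\sin^2\varphi_m}\right)_+^{d/2}\le e^{-ds^2/(2r_m^2)},\qquad s>0.
\]
Moreover, $\sqrt{1-z^2}\le r_m$, and~(\ref{eq:cap}) in dimension $d-1$ gives $\bP(|\ip\omega u|>s)\le e^{-(d-1)s^2/2}$. It follows that
$\bE\exp(c_2d\ip{y-a_m}u^2/r_m^2)\le2$ for a small absolute constant $c_2$. For $m=1$, the same bound follows directly from~(\ref{eq:cap}). The density of $x_m$ is at most $w_m$ times that of $y$, which proves~(\ref{eq:cells}).
\end{proof}

Fix this process and a direction $u$. Put $e_m=x_m-a_m$, $\xi_m=\ip{e_m}u$ and $b_m=\ip{a_m}u$. Let
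$L_m=\inf\{L>0\mid\bE e^{\xi_m^2/L^2}\le2\}$ be the sub-Gaussian norm of $\xi_m$. By~(\ref{eq:cells}) and Jensen's inequality,
\begin{equation}
\label{eq:L}
L_m^2\le\frac{Cr_m^2\log(2w_m)}d\le\frac{C\theta^2w_m^{1/4}}d .
\end{equation}
We will repeatedly use $\sum_{m\le k}w_m^{1/2}\le2\sqrt{nk}$. Since $\sum_m\bE\ip{x_m}u^4=3n/((d+1)(d+3))$, we obtain
\begin{equation}
\label{eq:sums}
\sum_mL_m^4\le\frac{Cn\theta^4}{d^2},\qquad
\sum_mb_m^4\le8\sum_m\big(\bE\ip{x_m}u^4+\bE\xi_m^4\big)\le\frac{Cn}{d^2}.
\end{equation}

First, we derive a bound that holds for every sample. With $\tilde e_m=e_m-\bE e_m$, we have
\[
nZ_n=\sum_m(a_m\tilde e_m^T+\tilde e_ma_m^T)+\sum_me_me_m^T-\sum_m\bE e_me_m^T .
\]
Put $R=\sum_mr_m^2\le\gamma_d^2\frac q{q-2}n\theta^2$. As~(\ref{eq:sums}) holds for all $u$, the Cauchy--Schwarz inequality gives $\|\sum_ma_ma_m^T\|_{\op}\le Cn/d$ and $\|\sum_m\bE e_me_m^T\|_{\op}\le Cn\theta^2/d$. The three sums above therefore have Frobenius norms at most $C\sqrt{nR/d}$, $R$ and $Cn\theta^2/\sqrt d$, respectively. Thus
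\begin{equation}
\label{eq:sure}
\|Z_n\|_\cF\le\frac{q\gamma_d^2}{q-2}\,\theta^2+\frac{C\theta}{\sqrt d}.
\end{equation}
In particular, $\eps_n\le C(\theta\sqrt d+\theta^2d)$. This proves the assertion when $\tau=\theta\sqrt d$.

Next, we bound the tail in the direction $u$. Let $k\ge1$ and write
\[
n\ip{Z_nu}u=2\sum_mb_m(\xi_m-\bE\xi_m)+\sum_{m>k}(\xi_m^2-\bE\xi_m^2)+\sum_{m\le k}(\xi_m^2-\bE\xi_m^2)=S_1+S_2+S_3,
\]
where all indices lie in $\{1,\dots,n\}$. The inequalities of Hoeffding and Bernstein~\cite[Theorems 2.6.2 and 2.8.1]{V18} show that each of the bounds
\[
|S_1|\le C\Big(k\sum_mb_m^2L_m^2\Big)^{1/2},\qquad
|S_2|\le C\Big(k\sum_mL_m^4\Big)^{1/2}+Ck\max_{m>k}L_m^2
\]
fails with probability at most $2e^{-k}$. The sum $S_2$ is empty unless $k<n$. Hence, by~(\ref{eq:L}) and~(\ref{eq:sums}), these bounds imply $|S_1|+|S_2|\le C\theta\sqrt{nk}/d$.

To estimate $S_3$, put $\zeta_m=(c_2d\,\xi_m^2/r_m^2-\log w_m)_+$. By~(\ref{eq:cells}), $\zeta_m\le d$ and $\bE e^{\zeta_m}\le3$. Markov's inequality shows that $\sum_{m\le k}\zeta_m\le3k$, except with probability at most $e^{-k}$. When this holds,
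\begin{align*}
c_2d\sum_{m\le k}\xi_m^2
&\le\sum_{m\le k}r_m^2\log w_m+d\sum_{m\le k/d}r_m^2+3k\max_{m>k/d}r_m^2\\
&\le C\theta^2\sqrt{nk}+C\theta^2k\,(nd/k)^{2/q}\le C\theta^2(\sqrt{nk}+k).
\end{align*}
Here an empty maximum is zero, and we used $d^{2/q}\le C$ and $2/q\le1/8$. Also, $\sum_{m\le k}\bE\xi_m^2\le C\theta^2\sqrt{nk}/d$ by~(\ref{eq:L}). Combining the three estimates, we obtain
\[
\bP\Big((d+1)|\ip{Z_nu}u|>C\big(\theta\sqrt{k/n}+\theta^2k/n\big)\Big)\le5e^{-k}.
\]

Finally, $\bS^d$ has a $1/4$-net with at most $9^{d+1}$ points, and $\|Z_n\|_{\op}$ is at most twice the maximum of $|\ip{Z_nu}u|$ over this net. A union bound with $k=\log(5\cdot9^{d+1}/\delta)\le C(d+\log(1/\delta))$ proves the assertion in the remaining case. \qed

\subsection{Proof of Theorem~\ref{thm:main2}}

We prove an isoperimetric inequality in which sets are replaced by families of subspaces. It combines two known devices. One is two-point symmetrization, as used by Baernstein and Taylor~\cite{BT76} and Benyamini~\cite{B84}. The other is splitting along a critical subspace, as in the work of Bennett et al.~\cite{BCCT08} on Brascamp--Lieb inequalities.

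Let $E$ be a finite-dimensional vector space over an arbitrary field. A \textit{family} in $E$ assigns a subspace $V_x\subset E$ to each $x\in\bS^d$, takes finitely many values and has Borel level sets. Its volume and its $\alpha$-neighborhood are
\[
|V|=\int\dim V_x\,d\sigma(x),\qquad V^\alpha_u=\sum_{x\in B(u,\alpha)}V_x .
\]
The neighborhood $V^\alpha$ is again a family. For a subspace $U\subset E$, let $V\cap U$ be the family $V_x\cap U$ in $U$, and let $V/U$ be the family $(V_x+U)/U$ in $E/U$. For $a>0$, we call $V$ \textit{$a$-spread} if
\[
|V/U|\ge a\codim U\qquad\text{for every subspace }U\subset E .
\]

Fix $\alpha>0$, and put $\Phi(a)=v(v^{-1}(a)+\alpha)$ for $0<a<1$. The isoperimetric inequality of L\'evy and Schmidt states that the open $\alpha$-neighborhood of a Borel set of measure at least $a$ has measure at least $\Phi(a)$; see~\cite{B84}. Fix also $p\in\bS^d$, and let $S_+=B(p,\pi/2)$.

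\begin{prop}
\label{prop:iso}
Let $0<a\le1/2$. If $V$ is an $a$-spread family in $E$ that vanishes outside $S_+$, then
$|V^\alpha|\ge\Phi(a)\dim E$.
\end{prop}

For $h\in\bS^d$, let $R_hx=x-2\ip xhh$. We define the symmetrization of a family by
\[
(P_hV)_x=
\begin{cases}
V_x+V_{R_hx},&\ip xh\ge0,\\
V_x\cap V_{R_hx},&\ip xh<0.
\end{cases}
\]

\begin{lem}
\label{lem:pol}
\begin{itemize}
\item[(i)] $|P_hV|=|V|$ and $|(P_hV)^\alpha|\le|V^\alpha|$.
\item[(ii)] If $V$ vanishes outside $S_+$, then $P_pV=V$, and $P_hV$ vanishes outside $S_+$ whenever $\ip hp\ge0$.
\item[(iii)] $\sigma\{x\mid(P_{h'}V)_x\ne(P_hV)_x\}\to0$ as $h'\to h$.
\end{itemize}
\end{lem}

\begin{proof}
The identity $\dim(U+U')+\dim(U\cap U')=\dim U+\dim U'$ gives $|P_hV|=|V|$. For the second part of (i), it then suffices to show that $(P_hV)_x\subset(P_h(V^\alpha))_u$ whenever $x\in B(u,\alpha)$.
We have $V_x\subset V^\alpha_u$ and $V_{R_hx}\subset V^\alpha_{R_hu}$. This settles every case except $\ip xh\ge0>\ip uh$. In that case $\ip{R_hx}u=\ip x{R_hu}\ge\ip xu$, so both $V_x$ and $V_{R_hx}$ lie in $V^\alpha_u\cap V^\alpha_{R_hu}$.

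Part (ii) follows from the definition and the identity
\begin{equation}
\label{eq:height}
\ip{x-R_hx}p=2\ip xh\ip hp .
\end{equation}
Part (iii) holds because $V$ has finitely many level sets and the orthogonal group acts continuously on $L^1(\sigma)$.
\end{proof}

Symmetrization need not preserve the property of being $a$-spread. The main point of the following proof is that it does so for a counterexample of minimal dimension.

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
We use induction on $N=\dim E$. The case $N=1$ is the L\'evy--Schmidt inequality. Let $N\ge2$. All families in this proof vanish outside $S_+$. Put
\[
g(V)=\min_{0\ne U\ne E}\big(|V/U|-a\codim U\big).
\]
The minimum exists because, for fixed $V$, the expression takes only finitely many values. A family is $a$-spread if and only if $g(V)\ge0$ and $|V|\ge aN$. Moreover,
\begin{equation}
\label{eq:gcont}
|g(V)-g(V')|\le N\sigma\{x\mid V_x\ne V'_x\}.
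\end{equation}

\smallskip
\noindent\textit{Step 1: the conclusion holds if $V$ is $a$-spread and $g(V)=0$.}
Choose $0\ne U\ne E$ with $|V/U|=a\codim U$. The family $V/U$ is $a$-spread in $E/U$. The family $V\cap U$ is $a$-spread in $U$, because for $U'\subset U$ we have
\[
|(V\cap U)/U'|=|V/U'|-|V/U|\ge a(\dim U-\dim U').
\]
Further, $V^\alpha\cap U\supset(V\cap U)^\alpha$ and $V^\alpha/U=(V/U)^\alpha$. The induction hypothesis gives
\[
|V^\alpha|=|V^\alpha\cap U|+|V^\alpha/U|\ge\Phi(a)\dim U+\Phi(a)\codim U=N\Phi(a).
\]

\smallskip
\noindent\textit{Step 2: counterexamples can be symmetrized.}
Suppose that some $a$-spread family satisfies $|V^\alpha|\le N\Phi(a)-\eta$ with $\eta>0$. Let $\mathcal B$ be the set of all $a$-spread families in $E$ that satisfy this inequality and have $|V|=aN$. By Step~1, $g>0$ on $\mathcal B$.

The set $\mathcal B$ is nonempty. Indeed, replace the given counterexample by zero outside $B(p,t)$, and take the least $t$ for which the result is still $a$-spread. The result is a counterexample with the same $\eta$. By continuity in $t$, it satisfies $g(V)=0$ or $|V|=aN$, and Step~1 excludes the first alternative.

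Let $V\in\mathcal B$ and $\ip hp\ge0$. By Lemma~\ref{lem:pol}, $|P_hV|=aN$ and $|(P_hV)^\alpha|\le N\Phi(a)-\eta$. If $g(P_hV)=0$, then $P_hV$ is $a$-spread and contradicts Step~1. Thus $h\mapsto g(P_hV)$ has no zero on the connected set $\{h\mid\ip hp\ge0\}$. It is continuous by~(\ref{eq:gcont}) and Lemma~\ref{lem:pol}~(iii), and its value at $h=p$ is $g(V)>0$. It is therefore positive on the whole set. We conclude that
\begin{equation}
\label{eq:closed}
P_hV\in\mathcal B\qquad\text{whenever }V\in\mathcal B\text{ and }\ip hp\ge0 .
\end{equation}

\smallskip
\noindent\textit{Step 3: some counterexamples are almost nested.}
Put $\Psi(V)=\int\ip xp\dim V_x\,d\sigma(x)$. If $\ip hp\ge0$, then pairing $x$ with $R_hx$ and using~(\ref{eq:height}) gives
\begin{align}
\Psi(P_hV)-\Psi(V)
&=\int_{\ip xh>0}\big(\dim(V_x+V_{R_hx})-\dim V_x\big)\ip{x-R_hx}p\,d\sigma(x)\nonumber\\
&\ge\int_{\bS^d}\mathbf 1\{V_{R_hx}\not\subset V_x\}\,\ip{x-R_hx}p_+\,d\sigma(x).
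\label{eq:gain}
\end{align}
Choose $V^{(j)}\in\mathcal B$ with $\Psi(V^{(j)})\to\sup_{\mathcal B}\Psi$. By~(\ref{eq:closed}), the last integral in~(\ref{eq:gain}) tends to zero along this sequence, uniformly in $h$. Since $R_{-h}=R_h$, this is true for all $h\in\bS^d$.

Let $\nu$ be the image of the finite measure $\ip{x-R_hx}p_+\,d\sigma(x)d\sigma(h)$ under $(x,h)\mapsto(x,R_hx)$. We have shown that
\[
\nu\{(x,y)\mid V^{(j)}_y\not\subset V^{(j)}_x\}\to0 .
\]
For fixed $x$, the map $h\mapsto R_hx$ is a smooth surjection of $\bS^d$ onto itself, so the preimage of a set of positive measure has positive measure. Hence the restriction of $\sigma\otimes\sigma$ to $\{\ip{x-y}p>0\}$ is absolutely continuous with respect to $\nu$.
Call two subspaces nested if one contains the other. Let $\beta_j$ be the $\sigma\otimes\sigma$-measure of the pairs $(x,y)$ for which $V^{(j)}_x$ and $V^{(j)}_y$ are not nested. By absolute continuity and the symmetry between $x$ and $y$, we obtain $\beta_j\to0$.

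\smallskip
\noindent\textit{Step 4: reduction to sets.}
For $V\in\mathcal B$ and any subspace $U$, we have $|V\cap U|=aN-|V/U|\le a\dim U$. Taking $U=V_y$ and integrating over $y$ gives
\[
\iint\Big(\dim(V_x\cap V_y)-\frac{\dim V_x\dim V_y}N\Big)\,d\sigma(x)d\sigma(y)\le0 .
\]
The integrand is always at least $-N$. For nested subspaces of dimensions $i\le i'$, it equals $i(N-i')/N$. This is nonnegative, and it is at least $1/N$ if neither subspace is $0$ or $E$. Thus $\mu_j=\sigma\{x\mid0\ne V^{(j)}_x\ne E\}$ satisfies
\[
(\mu_j^2-\beta_j)/N-N\beta_j\le0,
\]
and so $\mu_j\to0$.

Since $|V^{(j)}|=aN$, the set $\{x\mid V^{(j)}_x=E\}$ has measure at least $a-\mu_j$. The family $(V^{(j)})^\alpha$ equals $E$ on the $\alpha$-neighborhood of this set. For large $j$, the L\'evy--Schmidt inequality therefore gives
\[
N\Phi(a)-\eta\ge|(V^{(j)})^\alpha|\ge N\Phi(a-\mu_j).
\]
This contradicts the continuity of $\Phi$.
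\end{proof}

Now, we prove Theorem~\ref{thm:main2}. Let $\psi$ define a process in $\cD_{n,d}$. Let $U\subset\bC^n$ be a subspace, and let $\Pi$ be the orthogonal projection onto $U^\perp$. Then
\begin{equation}
\label{eq:dense}
\codim U=\int\|\Pi\psi(x)\|^2\,d\sigma(x)\le n\,\sigma\{x\mid\psi(x)\notin U\}.
\end{equation}
Fix $0<\alpha'<\alpha$. Partition $\bS^d$ into finitely many Borel sets $A_j$ of geodesic diameter less than $\alpha-\alpha'$, and put $V_x=E(A_j)$ for $x\in A_j$. Then $\psi(x)\in V_x$ almost everywhere, so $V$ is $(1/n)$-spread by~(\ref{eq:dense}). Also, $V^{\alpha'}_u\subset E(B(u,\alpha))$ for every $u$.

Let $V'$ equal $P_pV$ on $S_+$ and zero elsewhere. For $x\in S_+$, the space $V'_x$ contains both $V_x$ and $V_{R_px}$. Hence $|V'/U|\ge|V/U|/2$ for every $U$, and $V'$ is $(1/(2n))$-spread. By~(\ref{eq:rank}), Lemma~\ref{lem:pol}~(i) and Proposition~\ref{prop:iso},
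\[
\int M(B(u,\alpha))\,d\sigma(u)\ge|V^{\alpha'}|\ge|(P_pV)^{\alpha'}|\ge|(V')^{\alpha'}|\ge n\,v(\alpha'+\vartheta).
\]
Letting $\alpha'\to\alpha$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main3}}

By~(\ref{eq:FP}), the quantity to be minimized is $n^2\esssup\|Z_n\|_\cF^2$. Jittered sampling processes belong to $\cD_{n,d}$, so $W^{\det}_{n,d}\le W^{\mathrm{jit}}_{n,d}$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main3}~(i).}
The upper bound follows from~(\ref{eq:sure}). For the lower bound, apply Theorem~\ref{thm:main1}~(i) with $\delta=\min\{\delta_0,e^{-nd}\}$, for which $\tau=\theta\sqrt d$. With probability at least $\delta$,
\[
\|Z_n\|_\cF\ge\frac{\eps_n}{d+1}\ge c\left(\theta^2+\frac\theta{\sqrt d}\right).
\]
Squaring gives the result. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main3}~(ii).}
By assumption, $\theta\sqrt d\to\infty$. Hence~(\ref{eq:sure}) gives $W^{\mathrm{jit}}_{n,d}\le(1+o(1))n^2\theta^4$.

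For the lower bound, put $\beta=\theta^{1/2}d^{-1/4}$, so that $\beta=o(\theta)$ and $\beta\sqrt d\to\infty$. Take any process in $\cD_{n,d}$, and apply Theorem~\ref{thm:main2} with $\alpha=\pi/2-\vartheta+\beta$. Together with~(\ref{eq:cap}), it provides a point $u$ such that
\[
M(B(u,\alpha))\ge n\,v(\pi/2+\beta)\ge n(1-\cos^d\beta).
\]
By~(\ref{eq:cap}) again, $\sin\vartheta\ge\theta$. For large $d$, every $x\in B(u,\alpha)$ therefore satisfies $\ip xu\ge\sin(\vartheta-\beta)\ge\theta-\beta>0$. Consequently, with positive probability,
\[
\|Z_n\|_\cF\ge\ip{Z_nu}u\ge(1-\cos^d\beta)(\theta-\beta)^2-\frac1{d+1}=(1-o(1))\,\theta^2 .
\]
The error term does not depend on the process, so $W^{\det}_{n,d}\ge(1-o(1))n^2\theta^4$. \qed

\begin{thebibliography}{99}

\bibitem{BT76}
A.~Baernstein II and B.~A.~Taylor, Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space, \textit{Duke Math. J.} 43 (1976).

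\bibitem{BKN26}
S.~A.~Ballas, F.~Karabatman and T.~Needham, Geometric perspective on concentration phenomena in frame theory, arXiv:2605.03867 (2026).

\bibitem{BEGLM26}
C.~Beltr\'an, U.~Etayo, G.~Gigante, P.~R.~L\'opez-G\'omez and R.~W.~Matzke, Discrepancy of determinantal point processes on compact, connected two-point homogeneous spaces, arXiv:2605.22295 (2026).

\bibitem{BMO16}
C.~Beltr\'an, J.~Marzo and J.~Ortega-Cerd\`a, Energy and discrepancy of rotationally invariant determinantal point processes in high dimensional spheres, \textit{J. Complexity} 37 (2016).

\bibitem{BF03}
J.~J.~Benedetto and M.~Fickus, Finite normalized tight frames, \textit{Adv. Comput. Math.} 18 (2003).

\bibitem{BCCT08}
J.~Bennett, A.~Carbery, M.~Christ and T.~Tao, The Brascamp--Lieb inequalities: finiteness, structure and extremals, \textit{Geom. Funct. Anal.} 17 (2008).

\bibitem{B84}
Y.~Benyamini, Two point symmetrization, the isoperimetric inequality on the sphere and some applications, \textit{Texas Functional Analysis Seminar 1983--1984}, Longhorn Notes, Univ. of Texas, 1984.

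\bibitem{BD14}
J.~Breuer and M.~Duits, The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles, \textit{Adv. Math.} 265 (2014); arXiv:1301.2061.

\bibitem{C18}
J.~Chevallier, Uniform decomposition of probability measures: quantization, clustering and rate of convergence, \textit{J. Appl. Probab.} 55 (2018).

\bibitem{E12}
M.~Ehler, Random tight frames, \textit{J. Fourier Anal. Appl.} 18 (2012).

\bibitem{H21}
M.~Hirao, Finite frames, frame potentials and determinantal point processes on the sphere, \textit{Statist. Probab. Lett.} 176 (2021).

\bibitem{HKPV09}
J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag, \textit{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}, Amer. Math. Soc., 2009.

\bibitem{KS18}
R.~Kyng and Z.~Song, A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees, \textit{Proc. 59th IEEE Symposium on Foundations of Computer Science}, 2018.

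\bibitem{L09}
P.~Leopardi, Diameter bounds for equal area partitions of the unit sphere, \textit{Electron. Trans. Numer. Anal.} 35 (2009).

\bibitem{PP14}
R.~Pemantle and Y.~Peres, Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures, \textit{Combin. Probab. Comput.} 23 (2014).

\bibitem{V18}
R.~Vershynin, \textit{High-Dimensional Probability}, Cambridge Univ. Press, 2018.

\end{thebibliography}

\end{document}
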